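# Estimating the Quantum Hockey–Stick Divergence with the Fewest Controlled Evolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monte-Carlo method of Liu and Shi estimates the quantum Hockey–stick divergence, regularized at level $\eta$, to precision $\varepsilon$ from $O(\varepsilon^{-2}L^2)$ Hadamard tests, where $L=\ln(1/\eta)$. We determine how far this count can be lowered by circuits that act on a copy of $\rho$ or $\sigma$ only through controlled evolutions under $H=\rho-t\sigma$. We fix $t$, take $\eta\le\varepsilon$ with $\varepsilon$ sufficiently small, and allow each run a total evolution time of $\eta^{-3/4}$.

First, $\Theta(\varepsilon^{-2}L^2)$ Hadamard tests are necessary and sufficient. The lower bound covers adaptive designs and finite-step density-matrix exponentiation. Second, with $k\le\log_2L$ evolutions per run, the optimal number of runs falls as $2^{-k+o(k)}$ if the times are fixed before each run. It falls as $(2/5)^{k+o(k)}$ if they may depend on mid-circuit measurements. Third, the least total number of evolutions in these two cases is $\Theta(\varepsilon^{-2}L/\ln L)$ and $\Theta(\varepsilon^{-2}\ln L)$. Both are smaller than the count for phase estimation. The upper bounds treat each evolution as one ideal operation and do not count the copies spent simulating it.

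## I. Introduction

The Hockey–stick divergence $E_t(\rho\|\sigma)=\operatorname{Tr}(\rho-t\sigma)_+$ extends the trace distance to tests that weight the two errors unequally. It gives converse bounds in quantum communication [2] and characterizes quantum differential privacy [3]. Estimating it amounts to weighing the positive part of the spectrum of $H=\rho-t\sigma$.

Liu and Shi [1] do this with their regularized Monte-Carlo method on shallow circuits (RMSC). They smooth the step function at width $\sqrt\eta$ and sample evolution times from its Fourier transform. Each time is used in a Hadamard test, implemented by the density-matrix exponentiation of Lloyd, Mohseni and Rebentrost (LMR) [4]. The Fourier transform has $\ell_1$ norm of order $L=\ln(1/\eta)$, so the method takes $O(\varepsilon^{-2}L^2)$ runs. At $\eta=\varepsilon^2$ this is their count $\varepsilon^{-2}\ln^2(1/\varepsilon)$.

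The same squared logarithm occurs in the earlier estimator of Lin and Tong for spectral distribution functions [5]. Cugini, Atif and Subasi [6] optimize the sampling law of a given randomized protocol, which does not give a lower bound on other estimators. Phase estimation [7] avoids the overhead in runs, but uses order $L$ controlled evolutions in each. For the trace distance, the optimal number of copies [8] and the nearly optimal number of purified queries [9] are now known. Those results count other resources and leave open the following question: *Is the squared logarithm necessary, and what must be added to a Hadamard test to remove it?*

We answer this for circuits that reach the working register only through controlled evolutions, in the parameter range of Section II. No estimator built from Hadamard tests improves the run count of RMSC by more than a constant (Theorem 1). Further evolutions in the same run reduce the count exponentially. For up to $\log_2L$ of them we find the exact base: $2$ for fixed times and $5/2$ with feed-forward (Theorem 2). Removing the overhead altogether takes $\Theta(L/\ln L)$ evolutions per run with fixed times and $\Theta(\ln L)$ with feed-forward (Theorem 3).

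Three ingredients come from classical work. Finding the scale of an unknown number by a search is familiar from group testing [10], and we use noisy binary search [11, 12] as a subroutine. Lemma 2 is a variant of Goemans's bound on geometrically growing subset sums [13]. Lemma 7 adapts Goldmann's example showing that bound to be tight, which follows Håstad's construction of threshold gates with large weights [14, 15].

Section II defines the model. Section III states the theorems and describes the estimator. Section IV compares the costs, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

*Notation.* Fix $t\ge1$. The constants $c,C$ and all implied constants are positive, depend only on $t$, and may change from line to line. Put $L=\ln(1/\eta)$ and $T=\eta^{-3/4}$. Throughout we assume
$$0<\eta\le\varepsilon\le\varepsilon_0,\tag{1}$$
where $\varepsilon_0=\varepsilon_0(t)$ is sufficiently small.

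*Regularized divergence.* The spectrum of $H$ lies in $[-t,t]$. With $f(\lambda)=\frac12\operatorname{erf}(\lambda/2\sqrt\eta)$, the target of RMSC is
$$E_t^{(\eta)}=\operatorname{Tr}\!\big[H(\tfrac12+f(H))\big]=\frac{1-t}{2}+\operatorname{Tr}\rho f(H)-t\operatorname{Tr}\sigma f(H).\tag{2}$$
An eigenvalue $\lambda$ contributes $\frac12|\lambda|\operatorname{erfc}(|\lambda|/2\sqrt\eta)\le\sqrt\eta/2$ to $E_t-E_t^{(\eta)}$.

*Circuits.* A *run* starts with one copy of $\rho$ or $\sigma$ in a working register. A *call* with time $y\in\mathbb R$ applies $e^{iHy}$ to that register, controlled on one ancilla qubit. A *$k$-call circuit* makes at most $k$ calls, with $\sum_i|y_i|\le T$ on every branch. Before, between and after the calls, it may apply any operations and finite-outcome measurements to any finite number of ancillas. It then discards the working register.

The circuit is *static* if the sequence of times is fixed before the run. It is *dynamic* if each time may depend on earlier outcomes of the run.

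*Estimators.* An estimator may choose each circuit randomly and in the light of all earlier runs. Its classical post-processing is arbitrary. Let $N_k^{\rm st}$ and $N_k^{\rm dyn}$ be the least numbers of runs of static and dynamic $k$-call circuits that estimate $E_t^{(\eta)}$ within $\varepsilon$, with probability at least $2/3$, for every pair of finite-dimensional states. For $k=1$ they coincide, and we write $N_1$.

*Hadamard tests.* On an eigenvector with eigenvalue $\lambda$, the *cosine test* clicks with probability $\sin^2(\lambda y/2)$ and is otherwise silent. The *sine test* returns $\pm1$ with mean $\sin\lambda y$.

An *LMR test* is a one-call circuit whose call is replaced by a sequence of partial swaps $e^{i\phi_l\mathrm{SWAP}}$, all controlled on the same qubit. Each acts on the working register and a fresh copy of $\rho$ or $\sigma$, which is then discarded. We allow every sequence with $|\phi_l|\le\pi/2$ and $\sum_l|\phi_l|\le T$. This includes the SWAP tests and Trotterized circuits of RMSC, whose times are $O(\sqrt{L/\eta})$.

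*Spectral form.* For lower bounds we may refine all ancilla operations to one Kraus operator per outcome, and pad with calls of time zero. All operations of a $k$-call circuit commute with $H$. A history of outcomes $z$ therefore has probability $\operatorname{Tr}\omega\,p_z(H)$ on input $\omega$, where
$$p_z(\lambda)=\Big\|\sum_{Y\in\mathcal Y_z}v_Ye^{i\lambda Y}\Big\|^2.\tag{3}$$
Here $\mathcal Y_z$ is the set of subset sums of the times used so far, and the vectors $v_Y$ do not depend on $\lambda$. For every real $\lambda$, the functions of the continuations of $z$ sum to $p_z$, and those of the complete histories sum to $1$.

## III. Algorithm and main theorems

All three theorems assume (1) and the time limit $T$. The first shows that the run count of RMSC is optimal for its type of circuit.

**Theorem 1 (Hadamard tests).** *We have $N_1=\Theta(\varepsilon^{-2}L^2)$. The lower bound remains valid when any of the runs may be LMR tests.*

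In particular, order $\varepsilon^{-2}\ln^2(1/\varepsilon)$ runs are needed at $\eta=\varepsilon^2$. Changing the sampling density, the Trotter schedule or the post-processing cannot lower this order.

**Theorem 2 (gain per call).** *For $1\le k\le\log_2L$,*
$$\frac{c}{k^2\ln^2(k+1)}\le\frac{N_k^{\rm st}}{\varepsilon^{-2}L^2\,2^{-k}}\le C\ln(k+1),$$
$$e^{-C\sqrt k\ln(k+1)}\le\frac{N_k^{\rm dyn}}{\varepsilon^{-2}L^2\,(2/5)^{k}}\le Ck^2.$$

**Theorem 3 (total number of calls).**
$$\min_k kN_k^{\rm st}=\Theta\!\Big(\frac{L}{\varepsilon^2\ln L}\Big),\qquad \min_k kN_k^{\rm dyn}=\Theta\!\Big(\frac{\ln L}{\varepsilon^2}\Big).$$
*Both orders are attained with $O(\varepsilon^{-2})$ runs.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. All the upper bounds use one estimator, which has three steps.

*Step 1: dyadic decomposition.* Put $\lambda_u=t2^{1-u}$ for $u\in\mathbb Z$. Let $\Lambda=\Theta(L)$ be the least index with $\lambda_\Lambda\le2\sqrt\eta$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\chi_u(\lambda)=\chi(\lambda/\lambda_u)-\chi(2\lambda/\lambda_u)$. On $[-t,t]$,
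$$f(\lambda)=\sum_{u=1}^{\Lambda}f(\lambda)\chi_u(\lambda)+f(\lambda)\chi(2\lambda/\lambda_\Lambda).\tag{4}$$

*Step 2: localization.* A *localizer* with parameters $(a,b)$ is a circuit that outputs an index $u\in\{1,\dots,\Lambda\}$ or rejects. Its output probabilities $q_u(\lambda)$ must be even functions satisfying
$$q_u\le Ca,\qquad \sum_uq_u\le b,\qquad q_u(\lambda)\ge a\ \text{ for }\ \lambda_u/2\le|\lambda|\le4\lambda_u.\tag{5}$$
We multiply all its times by a common random factor $r$, drawn from a fixed smooth density supported in $[1,2]$. The output probabilities become $\bar q_u(\lambda)=\mathbb E_r\,q_u(r\lambda)$.

*Step 3: compensated readout.* After output $u$, a weighted sine test on the same working register estimates $f\chi_u/\bar q_u$. The division cancels the localizer's response exactly, so localization errors cause no bias.

> **Algorithm 1: localized Monte-Carlo estimation**
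>
> 1. Load $\rho$, draw $r$, and run the localizer.
> 2. If it rejects, record $0$. If it outputs $u$, record the weighted sine test for $f\chi_u/\bar q_u$.
> 3. Average over runs. Estimate the last term of (4) by separate sine tests and add it.
> 4. Repeat with $\sigma$ and combine the results by (2).

**Lemma 1 (cost of a localizer).** *Suppose a localizer has $a\ge c/L$, and its total time exceeds $\eta^{-2/3}$ with probability $O(\eta^5)$. Then Algorithm 1 needs $O(\varepsilon^{-2}b/a^2)$ runs.*

Guessing $u$ uniformly uses no call and has $a=1/\Lambda$ and $b=1$. This recovers the count of RMSC.

*On the two bases.* The following heuristic explains Theorem 2. A cosine test at a random time is almost always silent on eigenvalues well below its scale. It is a fair coin on eigenvalues well above it. The information in an outcome is its squared probability at the targeted scale, divided by its probability $1/2$ under larger eigenvalues. A silence thus gives a factor $2$ and a click gives $1/2$. With fixed times, essentially one pattern of outcomes is useful. With feed-forward, both outcomes can be pursued, and the factors add to $5/2$. The lower bound shows that entangled controls and correlated times do not raise this base.

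The results extend to two other targets.

**Corollary 1 (unregularized divergence).** *Let $2^{-n/10}\le\varepsilon\le\varepsilon_0$, and allow time $(2^n/\varepsilon)^{3/2}$ per run. The least total number of calls that estimates $E_t$ within $\varepsilon$ for all $n$-qubit pairs is $\Theta(\varepsilon^{-2}n^2)$ for one-call circuits, $\Theta(\varepsilon^{-2}n/\ln n)$ for static circuits, and $\Theta(\varepsilon^{-2}\ln n)$ for dynamic circuits. The total is $kN$, as in Theorem 3.*

**Corollary 2 (spectral weights).** *The bounds of Theorems 1–3 for $k$-call circuits also hold for estimating $\operatorname{Tr}\rho f(H)$, where $\rho$ is any unknown state and $H$ is any unknown Hamiltonian with $\|H\|\le1$.*

## IV. Comparison and performance

*Comparison.* The table lists orders of growth under (1).

| Method | Calls per run | Runs | Total calls | Optimal among |
|---|---|---|---|---|
| RMSC [1]; Lin–Tong [5] | $1$ | $\varepsilon^{-2}L^2$ | $\varepsilon^{-2}L^2$ | one-call circuits |
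| Phase estimation | $L$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}L$ | – |
| Algorithm 1, static | $L/\ln L$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}L/\ln L$ | static circuits |
| Algorithm 1, dynamic | $\ln L$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\ln L$ | dynamic circuits |

At $\eta=\varepsilon^2$, feed-forward replaces the factor $\ln^2(1/\varepsilon)$ by $\ln\ln(1/\varepsilon)$. The dynamic circuits need only the single ancilla qubit of RMSC, measured and reset during the run.

*Scope.* A long evolution counts as one call. The savings are therefore in runs and separately controlled evolutions. We claim no saving in gate depth or in the copies consumed by LMR. The results are asymptotic, and we have not optimized the constants.

## V. Conclusion

In the controlled-evolution model, the squared logarithm in RMSC is the exact price of using one evolution per run. It disappears once a run can find the scale of the eigenvalue before testing its sign. This takes $\Theta(L/\ln L)$ evolutions with fixed times and $\Theta(\ln L)$ with feed-forward.

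Two questions remain. One is the exact dynamic trade-off beyond $k=\log_2L$. The other is how the bases in Theorem 2 change when each call may use a different linear combination of $\rho$ and $\sigma$.

## Appendix A: Detailed proofs of the lower bounds

The *logarithmic measure* of a subset of $(0,\infty)$ is its measure under $d\tau/\tau$. A *window* is a half-open interval.

### 1. Auxiliary lemmas

**Lemma 2 (few scales).** *Let $y\in\mathbb R^k$, let $M\ge1$ be an integer, and put $Q=5kM$. The nonzero values $|x\cdot y|$, with $x\in\mathbb Z^k$ and $\|x\|_\infty\le M$, are covered by fewer than $2k$ intervals of the form $[a,Qa)$.*

*Proof.* Otherwise a greedy choice gives such values $a_1,\dots,a_{2k}$ with $a_{j+1}\ge Qa_j$. The $Q^{2k}$ sums $\sum_jn_ja_j$ with integers $0\le n_j<Q$ are distinct. Each equals $x\cdot y$ for an integer vector with $\|x\|_\infty\le2k(Q-1)M$. There are at most $(4kQM)^k<Q^{2k}$ such vectors, a contradiction. ∎

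Put $\delta=1/(4k)$ and $\beta=1-\delta$. Call $\tau>0$ *regular* for a set $\mathcal Y$ if no two of its points have distance in $(\delta\tau,2\tau]$. For regular $\tau$, the relation $|Y-Y'|\le\tau$ divides $\mathcal Y$ into *$\tau$-classes*. These have diameter at most $\delta\tau$ and are more than $2\tau$ apart.

Let $\mathcal C_z$ be the set of irregular scales for $\mathcal Y_z$. By Lemma 2 with $M=1$, its logarithmic measure is at most
$$\ell:=2k\ln(40k^2).$$

The Fejér kernel $K_\tau(\lambda)=(1-\cos\tau\lambda)/(\pi\tau\lambda^2)$ is a probability density with Fourier transform $(1-|\xi|/\tau)_+$. For $p$ of the form (3), write $v(A)=\sum_{Y\in A\cap\mathcal Y}v_Y$. Then
$$P(\tau):=\int pK_\tau\,d\lambda=\frac1\tau\int\big\|v\big([a,a+\tau)\big)\big\|^2da.$$
We write $P_z$ for the average of $p_z$. Over complete histories, $\sum_zP_z(\tau)=1$.

**Lemma 3 (comparison of scales).** *Let $\tau'$ be regular and $\tau\ge\tau'$. If every window of length $\tau$ meets at most $R$ of the $\tau'$-classes, then $P(\tau)\le RP(\tau')/\beta$.*

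*Proof.* Define $P_A$ by keeping only the vectors in the class $A$. Cauchy–Schwarz gives $P(\tau)\le R\sum_AP_A(\tau)$. The separation of the classes gives $P(\tau')=\sum_AP_A(\tau')$.

If $A$ has diameter $\Delta\le\delta\tau'$, then for all $\tau\ge\tau'$,
$$P_A(\tau)=(1-\Delta/\tau)\|v(A)\|^2+e_A/\tau.$$
Here $e_A\ge0$ comes from the windows that cover only part of $A$, and does not depend on $\tau$. Hence $P_A(\tau)\le P_A(\tau')/\beta$. ∎

### 2. The hard family

The hard states spread their spectrum over $\Theta(L)$ scales. We perturb the smaller scales and leave the larger ones unchanged.

Put $h(\alpha)=(1+t)\alpha-t$, which vanishes at $\alpha_*=t/(1+t)$. Fix $\Psi\in C_c^\infty(0,1)$ with $\Psi(1-\alpha)=\Psi(\alpha)$ and $\Psi=1$ near $\alpha_*$. For small $\theta$, let $A_\theta$ be the inverse of $\alpha\mapsto\alpha+\theta\Psi'(\alpha)$. Define
$$J=\{j\in\mathbb Z:\eta^{-0.40}\le2^j\le\eta^{-0.45}\},\qquad J'=\{j\in J:2^j\ge\eta^{-0.44}\},\qquad s_j=\frac{2^{1-j}}{|J|}.$$
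Then $|J|=\Theta(L)$, and $|J'|/|J|\to1/5$ as $\eta\to0$.

For $j\in J$ and $1\le i\le2^j$, let $x_{ji}=(i-\frac12)2^{-j}$. Put $\alpha_{ji}=A_\theta(x_{ji})$ if $j\in J'$, and $\alpha_{ji}=x_{ji}$ otherwise. The states are
$$\rho_\theta=\operatorname{diag}(s_j\alpha_{ji}),\qquad\sigma_\theta=\operatorname{diag}\big(s_j(1-\alpha_{ji})\big).$$
For each $j$ the points $\alpha_{ji}$ are symmetric about $1/2$, so both traces equal $1$. The dimension is at most $2\eta^{-0.45}$, and $H$ has eigenvalues $s_jh(\alpha_{ji})$.

Consider one run. Let $\mu(\alpha)=\alpha$ if it loads $\rho$, and $\mu(\alpha)=1-\alpha$ if it loads $\sigma$. Let $p_{zj}(\alpha)$ be the probability of outcome $z$ on a basis vector with parameters $(j,\alpha)$. For a $k$-call circuit, $p_{zj}(\alpha)=p_z(s_jh(\alpha))$.

For an LMR test, use the identity $\operatorname{Tr}_2[e^{i\phi\,\mathrm{SWAP}}(X\otimes\omega)]=(\cos\phi+i\omega\sin\phi)X$. It gives
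$$p_{zj}=\pi_z+\operatorname{Re}(c_z\gamma_j),\qquad\gamma_j(\alpha)=\prod_l(\cos\phi_l+ix_l\sin\phi_l).\tag{6}$$
Here $|c_z|\le\pi_z$, $\sum_z\pi_z=1$, and each $x_l$ is $s_j\alpha$ or $s_j(1-\alpha)$.

Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on the support of $\Psi$. Define
$$D_z=\sum_{j\in J'}\int\mu\Psi''p_{zj}\,d\alpha,\qquad B_z=\sum_{j\in J}\int\mu\zeta\,p_{zj}\,d\alpha,\qquad\mathcal I=\sum_z\frac{D_z^2}{B_z},$$
omitting outcomes with $B_z=0$. Since $|D_z|\le CB_z$,
$$\mathcal I\le C\sum_z|D_z|\le CL.\tag{7}$$

**Lemma 4 (reduction to one run).** *Suppose every allowed run has $\mathcal I\le I_*$, where $I_*\ge1/L$. Then estimating any one of $E_t^{(\eta)}$, $E_t$ or $\operatorname{Tr}\rho f(H)$ within $\varepsilon$ on this family takes $N\ge cL/(\varepsilon^2I_*)$ runs.*

*Proof.* We compare the parameter values $0$ and $\theta=6\varepsilon$.

*Quadrature.* Let $G\in C_c^\infty(0,1)$. By Poisson summation, the midpoint rule with $2^j$ nodes has error $O(2^{-200j}\|G^{(200)}\|_\infty)$. We also have $2^{-j}(1+s_jT)=O(\eta^{0.05})$.

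Suppose $\|F^{(r)}\|_\infty\le C(1+s_jT)^r$ for $r\le200$. Taking $G=F\circ A_\theta-F$ and then $G=\zeta F$ gives
$$2^{-j}\sum_i\big[F(A_\theta(x_{ji}))-F(x_{ji})\big]=\theta\int F\Psi''+O(\eta^{10}),\tag{8}$$
$$2^{-j}\sum_i(\zeta F)(x_{ji})=\int\zeta F+O(\eta^{10}).\tag{9}$$
Equation (8) tolerates a kink or jump of $F$ at $\alpha_*$, because $A_\theta$ is the identity near that point.

*Separation.* Apply (8) to $F=h_+$ and to $F=\frac\alpha2\operatorname{sgn}h$. The integrals $\int F\Psi''$ are $1+t$ and $1$. Every eigenvalue that moves has modulus at least $c\eta^{0.45}/L$, both before and after moving. On these eigenvalues $f$ equals $\frac12\operatorname{sgn}$ up to $O(\eta^{10})$. Each of the three targets therefore changes by at least
$$2\theta|J'|/|J|-O(\eta^{10})>2\varepsilon.$$

*One run.* For any set $E$ of outcomes, $F=\mu\sum_{z\in E}p_{zj}$ satisfies the derivative bounds above. For $k$-call circuits this is Bernstein's inequality: $\sum_{z\in E}p_z$ is bounded by $1$ on $\mathbb R$ and has frequencies in $[-T,T]$, so its $r$th derivative is bounded by $T^r$. For LMR tests it follows from the product rule in (6).

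Let $W^0$ and $W^\theta$ be the two outcome laws. By (8) and (9), they are within $O(\eta^{10})$ in $\ell_1$ of nonnegative vectors $V^0$ and $V^\theta$ satisfying
$$V^0_z\ge2B_z/|J|,\qquad V^\theta_z=V^0_z+2\theta D_z/|J|.$$
Now use $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$. This gives
$$\big\|\sqrt{W^\theta}-\sqrt{W^0}\big\|_2^2\le C\varepsilon^2\mathcal I/L+O(\eta^{10})\le C\varepsilon^2I_*/L.$$

*Many runs.* This bound holds for every allowed circuit, so it holds conditionally on any earlier transcript. By induction, the Hellinger affinity of the two full transcripts is at least $1-CN\varepsilon^2I_*/L$. A successful estimator separates them by at least $1/3$ in total variation. That forces the affinity to be at most $\sqrt{8/9}$. ∎

### 3. Lower bound in Theorem 1

We first show that, for some real $y$ independent of $j$ and some $|\gamma_j'|\le1$,
$$\gamma_j(\alpha)=\gamma_j'e^{is_jy\alpha}+O(\eta^{0.05}).\tag{10}$$
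An ideal one-call circuit satisfies the first equation of (6), and satisfies (10) exactly.

In an LMR test, replace each factor with $|\phi_l|\le\pi/4$ by $\cos\phi_l\,e^{ix_l\tan\phi_l}$. The total error is $O(s_j^2T)=O(\eta^{0.05})$. Each remaining factor has modulus at most $3/4$. If there are $m$ of these, replacing them by $\cos\phi_l$ costs at most $m(3/4)^{m-1}s_j=O(s_j)$. This proves (10).

The function $\mu\Psi''$ is smooth and compactly supported, and its integral is zero. Hence
$$|D_z|\le C\pi_z\Big[\sum_{j\in J'}\min\Big\{s_j|y|,\frac1{s_j|y|}\Big\}+L\eta^{0.05}\Big]\le C\pi_z.$$

If $|y|\le\eta^{-0.42}$, the bracket is $O(\eta^{0.02})$, and (7) gives $\mathcal I\le C/L$.

Otherwise $s_j|y|\ge\eta^{-0.005}$ for the $\Theta(L)$ indices with $2^j\le\eta^{-0.41}$. For each of these, (10) gives $\int\mu\zeta p_{zj}\ge c\pi_z$. Thus $B_z\ge cL\pi_z$, and again $\mathcal I\le C/L$.

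Lemma 4 now gives $N\ge c\varepsilon^{-2}L^2$. ∎

### 4. The information in a $k$-call circuit

Let $r_z(\tau)$ be the largest number of points of $\mathcal Y_z$ in a window of length $\tau$. Summing over complete histories, define
$$\Sigma=\sum_z\int_{\mathcal C_z\cap[1,\infty)}r_z(\tau)P_z(\tau)\frac{d\tau}\tau.$$

**Lemma 5.** *Every static $k$-call circuit has $\mathcal I\le C\ell$. If $\ell\le L/200$, every $k$-call circuit has $\mathcal I\le C(1+\ell\Sigma)/L$.*

*Proof.* Put $\tau_*=\eta^{-0.43}$ and
$$\Gamma_z=\int_{\mathcal C_z\cap[\tau_*,\infty)}P_z\frac{d\tau}\tau,\qquad\bar B_z=\int_{\eta^{-0.42}}^{\tau_*}P_z\frac{d\tau}\tau.$$
We first show that there are $e_z\ge0$ with
$$|D_z|\le C\Gamma_z+e_z,\qquad\bar B_z\le CB_z+e_z,\qquad\sum_ze_z=O(\eta^{0.01}).\tag{11}$$

*Numerator.* Let $\nu$ be the density of the image of $\mu\Psi''d\alpha$ under $h$. It is smooth and compactly supported, and $\hat\nu(0)=0$. Choose a smooth even function $\varphi$, supported in $\frac12\le|\xi|\le2$, with $\int_0^\infty\varphi(\xi/\tau)\,d\tau/\tau=1$ for $\xi\ne0$. Let $\nu_\tau$ have Fourier transform $\varphi(\xi/\tau)\sum_{j\in J'}\hat\nu(s_j\xi)$. Checking each frequency of $p_z$ gives
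$$D_z=\int_0^\infty\!\!\int p_z\nu_\tau\,d\lambda\,\frac{d\tau}\tau.$$

Put $\varpi(\tau)=\sum_{j\in J'}\min\{s_j\tau,1/(s_j\tau)\}$, which is bounded by $C$. The function $\xi\mapsto\hat\nu_\tau(\tau\xi)$ has $C^2$ norm $O(\varpi(\tau))$. Therefore
$$|\nu_\tau(\lambda)|\le\frac{C\varpi(\tau)\,\tau}{1+\tau^2\lambda^2}\le C\int_\tau^{2\tau}\varpi(\tau')K_{\tau'}(\lambda)\frac{d\tau'}{\tau'}.$$
The integral $\int p_z\nu_\tau$ vanishes unless two points of $\mathcal Y_z$ have distance in $(\tau/2,2\tau)$. In that case $[\tau,2\tau]\subseteq\mathcal C_z$. Thus
$$|D_z|\le C\int_{\mathcal C_z}\varpi P_z\,\frac{d\tau}\tau.$$
Summed over $z$, the part with $\tau<\tau_*$ is at most $C\tau_*\sum_{j\in J'}s_j=O(\eta^{0.01})$.

*Denominator.* Let $s_{\max}$ and $s_{\min}$ be the extreme values of $s_j$. Since $\mu\zeta\ge c$ near $\alpha_*$,
$$B_z\ge c\int_{|\lambda|\le cs_{\max}}p_z(\lambda)\min\{1/|\lambda|,1/s_{\min}\}\,d\lambda.$$
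On the other hand, $\int_0^{\tau_*}K_\tau(\lambda)\,d\tau/\tau\le C\min\{1/|\lambda|,\tau_*\}$, and $\tau_*\le1/s_{\min}$. For $\tau\ge\eta^{-0.42}$, the mass of $K_\tau$ outside $|\lambda|\le cs_{\max}$ is $O(L\eta^{0.02})$. This proves (11).

*Static circuits.* The set $\mathcal C_z$ does not depend on $z$, so $\sum_z\Gamma_z\le\ell$. The first claim follows from (7) and (11).

*General circuits.* If $B_z\le e_z$ or $|D_z|\le2e_z$, then $D_z^2/B_z\le Ce_z$. In every other case, (11) gives $D_z^2/B_z\le C\Gamma_z^2/\bar B_z$.

When $\ell\le L/200$, the regular scales $\tau'\in[\eta^{-0.42},\tau_*]$ have logarithmic measure at least $L/200$. Averaging Lemma 3 over them gives $P_z(\tau)\le Cr_z(\tau)\bar B_z/L$ for all $\tau\ge\tau_*$. By Cauchy–Schwarz,
$$\Gamma_z^2\le\ell\int_{\mathcal C_z\cap[\tau_*,\infty)}P_z^2\frac{d\tau}\tau\le\frac{C\ell\bar B_z}L\int_{\mathcal C_z\cap[1,\infty)}r_zP_z\frac{d\tau}\tau.$$
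Dividing by $\bar B_z$ and summing proves the second claim. ∎

For static circuits, $r_z\le2^k$ gives $\Sigma\le2^k\ell$. Dynamic circuits need a finer argument.

### 5. The base $5/2$

**Lemma 6.** *Every dynamic $k$-call circuit has $\Sigma\le(5/2)^ke^{C\sqrt k\ln(k+1)}$.*

*Proof.* Along each history we maintain a growing set $\mathcal B$ that contains all irregular scales. We then bound a potential defined on its complement.

*The set $\mathcal B$.* Divide the calls into blocks of $m=\lceil\sqrt k\rceil$ consecutive calls. There are at most $m$ blocks. Put $M_m=1$ and $M_{q-1}=2M_q^2$. Put $Q=5kM_0$, so that $\ln Q=O(2^m)$. To *widen* an interval means to divide its left endpoint by $Q$, multiply its right endpoint by $Q$, and take the resulting open interval.

Start with $\mathcal B$ empty and update it as follows.

* Just before the first call of a block, apply Lemma 2 with $M=M_0$ to the times used so far. Widen the resulting intervals and add them to $\mathcal B$.
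* At the $q$th call of a block, let $y$ be the vector of all times so far, including this one. Let $d$ be the minimum of $|x\cdot y|$ over integer vectors with $\|x\|_\infty\le M_q$ and nonzero last entry. Widen the intervals of $\mathcal B$, and add $(d/Q^2,dQ^2)$ if $d>0$.

We claim that after $q$ calls of the block, $\mathcal B$ contains $(|\xi|/Q,|\xi|Q)$ for every nonzero $\xi=x\cdot y$ with $\|x\|_\infty\le M_q$. This holds for $q=0$ by construction.

For the inductive step we may assume $x_{\rm last}\ne0$, so that $|\xi|\ge d$. If $|\xi|<2M_qd$, the new interval suffices. Otherwise let $x^*$ attain $d$, and put
$$\xi'=x^*_{\rm last}\,\xi-x_{\rm last}\,(x^*\cdot y).$$
This combination omits the last time and has coefficients at most $M_{q-1}$. Moreover $|\xi|/2\le|\xi'|\le2M_q|\xi|$, so the widening suffices. This proves the claim.

In particular, all irregular scales lie in $\mathcal B$. The set is a union of at most $3k^2$ intervals and has logarithmic measure $O(k^32^m)$.

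*The potential.* Call the components $I_0<I_1<\cdots$ of $[1,\infty)\setminus\mathcal B$ *cells*, and put $\tau_l=\min I_l$. The classes are the same at all scales in a cell. Let $o_l$ be the number of calls so far whose value $d$ is below $\tau_l$. This number is also the same at all scales in the cell.

A call with time $y'$ replaces $\mathcal Y$ by $\mathcal Y\cup(\mathcal Y+y')$, and these two parts are at distance at least $d$. In any new cell, each class consists of at most one old class and at most one translated old class. If the cell lies below $d$, it consists of only one of the two. It follows that $r(\tau)\le2^{o_l}$ on $I_l$.

Let $R_l$ be the largest number of $\tau_{l-1}$-classes in a $\tau_l$-class. By the same description, a call at most doubles this number, and leaves it unchanged if both cells lie below $d$.

We give the cells labels satisfying
$$\kappa_0=0,\qquad0\le\kappa_l\le\min\{1/4,\ \beta\,2^{o_{l-1}-o_l}/R_l\}.\tag{12}$$
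Define
$$W_l=2^{o_l}P(\tau_l),\qquad\Phi=\sum_l(1-\kappa_l)W_l.$$
Lemma 3 gives $\kappa_lW_l\le W_{l-1}$. Telescoping then gives
$$W_j\le\Phi_{\le j}:=\sum_{l\le j}(1-\kappa_l)W_l\le\Phi.\tag{13}$$

The next time is determined by the current history. All children of a history therefore receive the same cells and labels. Since $\Phi$ is linear in $P$, the sum of their potentials can be computed with the parent's $P$. We follow this quantity through three operations.

*(a) Starting a block.* Set all labels to zero. Each new cell lies in an old one, so its weight is at most $\Phi/\beta$ by Lemma 3 and (13). The potential grows by a factor at most $6k^2$.

*(b) Enlarging $\mathcal B$ at a call.* Cells shrink or vanish, and the interval around $d$ may split one cell. For the moment keep only the left piece of a split cell.

When $I_l$ vanishes, replace $\kappa_{l+1}$ by $\kappa_l\kappa_{l+1}$. This preserves (12), since the class counts are submultiplicative. It changes the potential by
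$$(1-\kappa_l)(\kappa_{l+1}W_{l+1}-W_l)\le0.$$
Then move the left endpoints of the surviving cells. By Lemma 3 with $R=1$, this costs a factor at most $1/\beta$.

*(c) Updating the classes.* Cells below $d$ keep their weights and labels. The first cell above $d$ is of one of two kinds.

* It is an unsplit cell $I_j$. Its weight doubles, and we give it the label $\kappa_j/4$. Its term grows by $(1+\kappa_j/2)W_j\le\frac32W_j$.
* It is the right piece of a split cell $I_j$. Its weight is at most $2W_j/\beta$, and we give it the label $\beta/4$. The new term is at most $(2/\beta-\frac12)W_j\le(\frac32+\frac1k)W_j$.

In both cases (12) holds, because $R$ at most doubles and the difference of the counts $o$ rises by one.

Each later cell doubles its weight, and we halve its label, which again preserves (12). Its term is multiplied by $(2-\kappa)/(1-\kappa)\le7/3$. By (13), the new potential is at most
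$$\Big(\frac52+\frac1k\Big)\Phi_{\le j}+\frac73\big(\Phi-\Phi_{\le j}\big)\le\Big(\frac52+\frac1k\Big)\Phi.$$

Initially the potentials sum to $1$. After $i$ calls they therefore sum to at most $C(5/2)^i(6k^2)^m$.

*Conclusion.* Take a complete history $z$ and a scale $\tau\in\mathcal C_z\cap[1,\infty)$. Let $z'$ be the last ancestor of $z$ at which $\tau\notin\mathcal B$, and suppose it has made $i<k$ calls. Then $r_z(\tau)\le2^{k-i}r_{z'}(\tau)$. By Lemma 3 and (13),
$$r_{z'}(\tau)P_{z'}(\tau)\le\Phi_{z'}/\beta.$$
The functions $P_z$ below $z'$ sum to $P_{z'}$. The scales charged to $z'$ lie in the common set $\mathcal B$ of its children. Hence
$$\Sigma\le Ck^32^m(6k^2)^m\sum_{i<k}2^{k-i}(5/2)^i\le(5/2)^ke^{C\sqrt k\ln(k+1)}.\qquad∎$$

### 6. Lower bounds in Theorems 2 and 3

If $k\le\log_2L$, then $\ell\le L/200$ by (1). Insert the two bounds on $\Sigma$ into Lemma 5 and apply Lemma 4. This gives both lower bounds of Theorem 2.

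For every $k$, (7) and Lemma 4 give $N\ge c\varepsilon^{-2}$. For static circuits, Lemma 5 strengthens this to
$$kN_k^{\rm st}\ge c\varepsilon^{-2}\max\Big\{k,\frac L{\ln(k+1)}\Big\}\ge\frac{cL}{\varepsilon^2\ln L}.$$

For dynamic circuits with $k\le\log_2L$, Theorem 2 gives $N_k^{\rm dyn}\ge c\varepsilon^{-2}\sqrt L$, because $\log_2(5/2)<3/2$. For larger $k$ we have $kN_k^{\rm dyn}\ge c\varepsilon^{-2}\ln L$. This proves both lower bounds of Theorem 3. ∎

## Appendix B: Localization modules and upper bounds

### 1. Proof of Lemma 1

Consider $x\mapsto\bar q_u(\lambda_ux)$ on $\frac12\le|x|\le2$. By (5) it is at least $a$. Its derivatives of any fixed order are $O(a)$, since they can be moved onto the density of $r$. The derivatives of $x\mapsto f(\lambda_ux)$ on the same set are bounded uniformly in $u$ and $\eta$.

It follows that $x\mapsto(f\chi_u/\bar q_u)(\lambda_ux)$ is odd, smooth and supported in $[-2,2]$, with derivatives $O(1/a)$. Fourier inversion gives
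$$\frac{f\chi_u}{\bar q_u}(\lambda)=\int g_u(\xi)\sin\frac{\xi\lambda}{\lambda_u}\,d\xi,\qquad|g_u(\xi)|\le\frac Ca(1+|\xi|)^{-40}.$$

Before the run, draw $\xi$ from the density $\pi(\xi)\propto(1+|\xi|)^{-40}$. After output $u$, run a sine test at time $\xi c_u/\lambda_u$. Here $c_u\in[\frac12,\frac32]$ is any known number, and we take $c_u=1$ except in Section B.5. Multiply the outcome by
$$c_ug_u(c_u\xi)/\pi(\xi)=O(1/a).$$

On an eigenvalue $\lambda$, the recorded value has mean $f(\lambda)\sum_u\chi_u(\lambda)$ and second moment $O(b/a^2)$. The last term of (4) is treated in the same way at scale $\lambda_\Lambda$, with no localizer and weights $O(1)$.

In every implementation below, the sine test takes total time $O(L\eta^{-1/2}|\xi|)$. A run would therefore exceed $T$ with probability $O(\eta^5)$. In that event we stop it beforehand and record $0$. The resulting bias is $O(L\eta^5)$, which is negligible by (1). Chebyshev's inequality completes the proof. ∎

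The uniform guess now gives the upper bound in Theorem 1 and the case $k=1$ of Theorem 2.

Below, a *test at scale $s$* is a cosine test with an independent centered Gaussian time of variance $2/s^2$. It clicks with probability
$$\tfrac12\big(1-e^{-\lambda^2/s^2}\big).\tag{14}$$
Given $\lambda$, different tests are independent. All scales used are at least $\eta^{1/2+o(1)}$, so the time condition of Lemma 1 holds. An output outside $\{1,\dots,\Lambda\}$ counts as a rejection.

### 2. Static circuits with $2\le k\le\log_2L$

Choose $u$ uniformly before the run. Make one test at scale $\lambda_u$ and $k-2$ tests at scale $\sqrt k\lambda_u$. Output $u$ if the first clicks and the rest are silent. With $x=\lambda/\lambda_u$,
$$q_u(\lambda)=\frac{1-e^{-x^2}}{2\Lambda}\Big(\frac{1+e^{-x^2/k}}2\Big)^{k-2}.$$
Thus (5) holds with $a=c/\Lambda$.

The indices with $|x|\le k$ contribute $O(\ln(k+1)/\Lambda)$ to $\sum_uq_u$. The others contribute $O(2^{-k})$. Since $2^k\le C\Lambda$, we may take $b=C2^{-k}\ln(k+1)$. Lemma 1 gives the static upper bound of Theorem 2. ∎

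### 3. Dynamic circuits with $2\le k\le\log_2L$

Put $m=k-1$, $j=\lceil m/5\rceil$, $K=\binom mj$ and $g=2\lceil\log_2(8k)\rceil$. The index $j$ is within one of the mode of the binomial law with parameters $(m,1/5)$. Hence
$$c(5/4)^m/k\le K4^{-j}\le(5/4)^m.\tag{15}$$
In particular $gK=o(\Lambda)$.

List the $K$ words of length $m$ with exactly $j$ clicks in lexicographic order, with silence before click. Draw $u_0$ uniformly from $\{1,\dots,2\Lambda\}$. Assign the index $u_0-gi$ to the word of rank $i\in\{0,\dots,K-1\}$.

Make $m$ tests as follows. Among the listed words that extend the outcomes so far, those continuing with silence precede those continuing with a click. Choose a half-integer $i'\in[-\frac12,K-\frac12]$ separating their ranks, and test at scale $\lambda_{u_0-gi'}$. Reject if the outcomes leave the list. Otherwise output the index of the final word.

*The parameter $a$.* By (14), each listed word has probability at most $2^{-j}$. Suppose its index is $u$ and $\lambda_u/2\le|\lambda|\le4\lambda_u$. Each required silence is tested at a scale at least $8k\lambda_u$. Each required click is tested at a scale at most $\lambda_u/(8k)$. The word therefore has probability at least $c2^{-j}$.

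For each $u\in\{1,\dots,\Lambda\}$, exactly $K$ values of $u_0$ assign $u$ to a word. So we may take $a=cK2^{-j}/\Lambda$.

*The parameter $b$.* Fix $\lambda$ and divide the values of $u_0$ into three groups.

* If $|\lambda|\ge\lambda_{u_0-gK}$, each outcome of each test has probability at most $\frac12(1+e^{-64k^2})$. Acceptance has probability $O(K2^{-m})$.
* If $|\lambda|\le\lambda_{u_0+g}$, acceptance needs a click and has probability at most $k\lambda^2/\lambda_{u_0+g}^2$. These bounds sum to $O(k)$ over the group.
* At most $g(K+1)$ values remain.

Hence $\sum_uq_u\le C(K2^{-m}+kK/\Lambda)$, and we may take $b=CkK2^{-m}$. By (15),
$$b/a^2\le Ck\Lambda^22^{-m}4^j/K\le Ck^2L^2(2/5)^k.$$
Lemma 1 gives the dynamic upper bound of Theorem 2. ∎

### 4. Dynamic circuits with $O(\ln L)$ calls

We use the following case of noisy binary search ([11]; [12, Theorem 1.1]). Suppose $m$ coins have unknown biases $p_1\le\dots\le p_m$ with $p_1<1/4<p_m$. Then $O(\ln m)$ adaptive flips find, with probability at least $2/3$, an index $i$ such that $[p_i,p_{i+1}]$ meets $(0.15,0.35)$.

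Apply this to the tests at scales $\lambda_{-3},\dots,\lambda_{\Lambda+3}$, and reject if the flip budget is exceeded. Their click probabilities are nondecreasing by (14). If $\lambda_u/2\le|\lambda|\le4\lambda_u$ with $1\le u\le\Lambda$, the hypothesis holds, and every valid answer $u'$ satisfies $|u'-u|\le3$.

Output a uniform element of $\{u'-3,\dots,u'+3\}$. This gives $a=2/21$ and $b=1$. Lemma 1 proves the dynamic upper bound of Theorem 3. ∎

### 5. Static circuits with $O(L/\ln L)$ calls

Suppose one qubit controls several calls and is flipped before and after some of them. Up to an unobservable phase, this implements one call whose time is the corresponding signed sum. Ancilla gates can select the subset and the signs during the run, and unused calls receive the control $|0\rangle$. The next lemma supplies few fixed times whose signed sums reach every scale.

**Lemma 7.** *There are $O(\Lambda/\ln\Lambda)$ real numbers $y_x$, with $\sum_x|y_x|=O(\Lambda2^\Lambda)$, and $O(\Lambda/\ln\Lambda)$ consecutive blocks of integers covering $\{1,\dots,\Lambda\}$, with the following property. For each block, there are signed sums $Y_u\in[\frac12,\frac32]\cdot2^u$, one for each $u$ in the block, that use pairwise disjoint sets of the $y_x$.*

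*Proof.* Let $m$ be least with $m2^{m-1}\ge\Lambda$. Then $2^m=O(\Lambda/\ln\Lambda)$.

List the nonempty sets $S\subseteq\{1,\dots,m\}$ by nondecreasing size. Starting from $1$, give each $S$ the next $|S|$ integers as its block, and call the last of them $e_S$. Stop when $\Lambda$ is covered. Put $w_S=2^{e_S+1}$ for the sets used, and $w_S=0$ for all other sets. For $x\in\{\pm1\}^m$, write $x_S=\prod_{s\in S}x_s$ and define
$$y_x=2^{-m}\sum_Sw_Sx_S.$$
Then $\sum_x|y_x|\le\sum_Sw_S\le2^{\Lambda+m+2}$.

Fix a used set $S=\{s_1,\dots,s_{|S|}\}$. For $1\le i\le|S|$, let $X_i$ be the subcube on which $x_{s_1}=\dots=x_{s_{i-1}}=1$ and $x_{s_i}=-1$. These subcubes are disjoint. Orthogonality of characters gives
$$\sum_{x\in X_i}x_Sy_x=2^{-i}\Big(w_S+\sum_{\emptyset\ne U\subseteq\{s_1,\dots,s_i\}}\pm w_{S\setminus U}\Big).$$

The last sum is zero if $|S|=1$. Otherwise, the nonempty proper subsets of $S$ have distinct endpoints, all at most $e_S-|S|$. Its modulus is then at most $2^{1-|S|}w_S\le w_S/2$. The signed sum therefore serves as $Y_u$ for $u=e_S+1-i$. ∎

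The circuit has three rounds, and all their times are fixed before the run.

1. For each block $S$, test at scale $\lambda_{e_S}$. Select the first block that clicks.
2. Make the calls $y_x/(12t)$. Use them for cosine tests at the times $Y_u/(12t)$, for all $u$ in the selected block. Output the first $u$ that clicks.
3. Make the calls $\xi y_x/(2t)$. Use them for the sine test at time $\xi Y_u/(2t)$. This is the test of Lemma 1 with $c_u=2^{-u}Y_u$.

The first two rounds form the localizer, which rejects if either has no click.

Suppose $\lambda_u/2\le|\lambda|\le4\lambda_u$. In round 1, the block containing $u$ clicks with probability at least $\frac12(1-e^{-1/4})$. An earlier block $S'$ clicks with probability at most $\min\{\frac12,8\cdot4^{e_{S'}-u}\}$. The correct block is thus selected with probability at least $c$.

In round 2, the phase $|\lambda|Y_u/(12t)$ lies in $[\frac1{24},1]$. The phase at an earlier index $u'$ is at most $2^{u'-u}$. So $u$ is output with probability at least $c$.

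Hence $a=c$ and $b=1$, using at most $3\cdot2^m=O(L/\ln L)$ calls in all. Lemma 1 proves the static upper bound of Theorem 3. ∎

### 6. Proofs of the corollaries

For Corollary 1, take $\eta=\varepsilon^24^{-n}$. Then $L=\Theta(n)$, the limit $T$ is the stated one, and $0\le E_t-E_t^{(\eta)}\le\varepsilon/2$. The upper bounds follow by estimating $E_t^{(\eta)}$ within $\varepsilon/2$. The hard family has dimension at most $2\cdot2^{0.99n}$, which is at most $2^n$ when $\varepsilon_0$ is small. Lemma 4 covers the target $E_t$, so the lower bounds follow.

For Corollary 2, take $t=1$. The upper bounds use only that the spectrum of $H$ lies in $[-1,1]$. Lemma 4 covers the target $\operatorname{Tr}\rho f(H)$, so the lower bounds follow from the same family. ∎
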